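\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bias}{\mathfrak{b}_n}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\p}{\partial}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}_n}
\allowdisplaybreaks

\title[Akaike's penalty under null recurrence]{Akaike's penalty is logarithmic for null recurrent jump diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the bias correction of the Akaike-type criterion for a discretely observed jump diffusion process which is recurrent but not ergodic. Suppose that the drift parameter acts on a bounded region, and that the mean time $v(T)$ spent there up to time $T$ is regularly varying with index $\beta\in[0,1)$. Then, to leading order, each drift parameter requires the penalty $\frac{\sin\pi\beta}{\pi\beta}\log v(T)$ in place of $2$. For local perturbations of a symmetric L\'evy process with finite variance, this is $\pi^{-1}\log T$ on the line and $\log\log T$ in the plane. We prove a minimax lower bound with the same constant. We also give a data-driven penalty, under which redundant drift parameters are selected with vanishing probability.
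\end{abstract}

\maketitle

\section{Introduction}

Let $\mathbf X_n=\{X_{t_k}\}_{k=0}^n$, where $t_k=kh_n$, $h_n\to0$ and $T_n=nh_n\to\infty$, be observations of the $d$-dimensional jump diffusion process
\[
dX_t=a(X_t,\theta)dt+b(X_t,\sigma)dw_t+\int zN_\mu(dt,dz),\qquad X_0=x_0 .
\]
Here $w$ is a standard Wiener process and $N_\mu$ is an independent Poisson random measure with mean measure $f_\mu(z)dzdt$. The parameter $\alpha=(\theta,\sigma,\mu)\in\Theta$ has true value $\alpha_0$, and $\mu$ includes the jump intensity. Let $l_n$ be the genuine log-likelihood, $\HH_n$ the threshold quasi-likelihood, and $\hat\alpha_n$ a maximizer of $\HH_n$. In Akaike's approach \cite{Aka}, a fitted model is judged on an independent copy $\mathbf Z_n$ of the sample, through the loss
\[
\KK_n(\alpha)=E_{\mathbf Z_n}\big[l_n(\mathbf Z_n,\alpha_0)-l_n(\mathbf Z_n,\alpha)\big].
\]
The penalty which has to be added to $-2\HH_n(\hat\alpha_n)$ is then $2\bias$, where
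\[
\bias=E\big[\HH_n(\hat\alpha_n)-\HH_n(\alpha_0)\big]+E\big[\KK_n(\hat\alpha_n)\big].
\]

Uehara \cite[Theorem 2.15]{Ue} proved that $\bias$ converges to the number of parameters, and derived from this his predictive information criterion (PIC). He assumes the inward drift condition $x^\top a(x,\theta)\le-C|x|$ for large $|x|$, which gives ergodicity. This is a real restriction. Each candidate drift in the numerical section of \cite{Ue} has the same limit at $+\infty$ and $-\infty$, and so violates it. We therefore ask what $\bias$ becomes when the process keeps returning but is not ergodic.

We answer this question when $\theta$ acts only on a ball $K$. Let $A_T$ be the time spent in $K$ up to $T$, and suppose that $v(T)=E[A_T]$ is regularly varying with index $\beta<1$. We prove that
\begin{equation}\label{answer}
2\bias\sim p_\theta\,c_\beta\log v(T_n),\qquad c_\beta=\frac{\sin\pi\beta}{\pi\beta},\quad c_0=1,
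\end{equation}
where $p_\theta$ is the dimension of $\theta$. The information on $\theta$ has order $v(T_n)$, so a Schwarz-type criterion would charge $p_\theta\log v(T_n)$. Thus Akaike's principle leads here to a fixed fraction $c_\beta$ of Schwarz's penalty.

Akaike-type criteria are known for ergodic diffusions \cite{Uc}, for ergodic L\'evy driven equations \cite{EM24}, and for structural equation models with jumps \cite{KU}. Schwarz-type criteria also cover models with random limit information \cite{EM18}. For null recurrent processes, limit laws of additive functionals and of drift estimators are given in \cite{DK,HL,HK}, and compactly supported drifts are studied in \cite{DH}. In a different setting, \cite{HJW} shows that slowly mixing finite Markov chains add a logarithm to the minimax prediction risk. To our knowledge, neither $\bias$ nor the sharp mean squared error of a drift estimator has been found under null recurrence.

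The reason for \eqref{answer} is that the squared error of $\hat\theta_n$ has order $1/(1+A_T)$, while the new sample pays for this error during the mean time $v(T)$. The ratio $A_T/v(T)$ has a Mittag-Leffler limit law, whose inverse has infinite mean. Hence the moment convergence used in \cite{Uc,Ue} fails, and limit laws do not determine $\bias$. We have to analyze the estimator on the rare events where $A_T$ is of size $u$, for all $1\le u\ll v(T)$. The probabilities of such events are studied in \cite{Se} for infinite ergodic transformations. Our main step is to find the second moment of the score on them.

Section \ref{Main} states the assumptions and the results. Section \ref{Ex} computes the penalty for concrete models, and Section \ref{App} contains the proofs.

\section{Main result}\label{Main}

The parameter space $\Theta=\Theta_\theta\times\Theta_\sigma\times\Theta_\mu$ is a product of bounded convex domains, $\alpha_0\in\Theta$, and $p_\theta\ge1$. We use the following notation.
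\begin{itemize}
\item $S=bb^\top$ and $\Delta_kX=X_{t_k}-X_{t_{k-1}}$. The true coefficients are $a_0,b_0,S_0,f_0$.
\item $L_n=\{z:|z|\le h_n^\rho\}$, with a fixed $\rho\in(3/8,1/2)$.
\item $Q[y^{\otimes2}]=y^\top Qy$, $\|\cdot\|_q$ is the $L^q(P)$-norm, and $E[\xi;H]=E[\xi1_H]$.
\item $C$ and $c$ are positive constants which may change at each appearance.
\end{itemize}

\subsection{Assumptions}

\begin{Assumption}[Coefficients]\label{A1}
The functions $a$ and $b$ are smooth on $\R^d\times\bar\Theta_\theta$ and $\R^d\times\bar\Theta_\sigma$, and they and each of their derivatives are bounded. The matrix $b$ is symmetric and $b\ge cI_d$. There is a closed ball $K\ni x_0$ such that $\p_\theta a(x,\theta)=0$ for $x\notin K$.
\end{Assumption}

\begin{Assumption}[Jumps]\label{A2}
The function $f_\mu(z)$ is positive, continuous in $z$, and of class $C^2$ in $\mu\in\bar\Theta_\mu$. For some $\Lambda(z)=C(1+|z|)^\kappa$ with $\kappa\ge0$, we have $\int\Lambda^q\sup_\mu f_\mu\,dz<\infty$ for all $q\ge0$, and
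\[
|\p_\mu^l\log f_\mu(z)|\le\Lambda(z),\qquad|\p_\mu^l\log f_\mu(z+y)-\p_\mu^l\log f_\mu(z)|\le\Lambda(z)|y|\qquad(l=1,2,\ |y|\le1).
\]
\end{Assumption}

\begin{Assumption}[Sampling]\label{A3}
$T_nh_n^{2\rho}=O(h_n^{2\epsilon})$ for some $\epsilon>0$.
\end{Assumption}

Put $A_t=\int_0^t1_K(X_s)ds$ and $v(t)=E[A_t]$.

\begin{Assumption}[Null recurrence]\label{A4}
Under $\alpha_0$, $A_\infty=\infty$ almost surely for every starting point, and $v$ is regularly varying at infinity with index $\beta\in[0,1)$.
\end{Assumption}

The process then has an invariant measure $\Pi$, which we normalize by $\Pi(K)=1$; see \eqref{cycle}. Define $\ee(x,\theta)=b_0^{-1}(x)(a(x,\theta)-a_0(x))$ and
\begin{gather*}
Y(\theta)=-\frac12\Pi\big(|\ee(\cdot,\theta)|^2\big),\qquad Y^J(\mu)=\int\Big(f_0\log\frac{f_\mu}{f_0}-f_\mu+f_0\Big)dz,\\
\chi_n=\inf_{\sigma\ne\sigma_0}\frac1{n|\sigma-\sigma_0|^2}\sum_{k=1}^n|S(X_{t_{k-1}},\sigma)-S_0(X_{t_{k-1}})|^2 .
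\end{gather*}

\begin{Assumption}[Identifiability]\label{A5}
$Y(\theta)\le-c|\theta-\theta_0|^2$ and $Y^J(\mu)\le-c|\mu-\mu_0|^2$ for all $\theta$ and $\mu$, and $\limsup_nE[\chi_n^{-q}]<\infty$ for all $q>0$.
\end{Assumption}

In particular, $\II=-\p_\theta^2Y(\theta_0)$ is positive definite. We add three comments.
\begin{itemize}
\item Assumption \ref{A3} follows from the condition $h_n=O(n^{-4/7})$ of \cite{Ue}. The horizon may grow arbitrarily slowly.
\item Assumption \ref{A4} is the usual Darling--Kac condition. It is verified in Section \ref{Ex}.
\item The condition on $\chi_n$, of the kind used in \cite{UY}, says that information on $\sigma$ accrues at the full rate $n$. It is trivial when $\sigma$ is a scale factor or a constant diffusion matrix.
\end{itemize}

\subsection{Quasi-likelihood analysis}

We use the quasi-likelihood of \cite{SY,OY}. No truncation function is needed under Assumption \ref{A2}, so $\HH_n(\alpha)=\HH_{1,n}(\theta,\sigma)+\HH_{2,n}(\mu)$ with
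\begin{align*}
\HH_{1,n}(\theta,\sigma)&=-\frac12\sum_{k=1}^n\Big(\log\det S_{k-1}(\sigma)+\frac1{h_n}S_{k-1}^{-1}(\sigma)\big[(\Delta_kX-h_na_{k-1}(\theta))^{\otimes2}\big]\Big)1_{L_n}(\Delta_kX),\\
\HH_{2,n}(\mu)&=\sum_{k=1}^n\log f_\mu(\Delta_kX)1_{L_n^c}(\Delta_kX)-T_n\int f_\mu(z)dz .
\end{align*}
In this display the subscript $k-1$ means evaluation at $X_{t_{k-1}}$. Let $\hat\alpha_n=(\hat\theta_n,\hat\sigma_n,\hat\mu_n)$ be a measurable maximizer over $\bar\Theta$. The drift estimator has the rate $\sqrt{v(T_n)}$, but its mean squared error carries an extra logarithm.

\begin{Prop}\label{qmle}
Under Assumptions \ref{A1}--\ref{A5}, the sequence $\sqrt{v(T_n)}(\hat\theta_n-\theta_0)$ is tight, and
\begin{gather}
E\big[\HH_n(\hat\alpha_n)-\HH_n(\alpha_0)+n|\hat\sigma_n-\sigma_0|^2+T_n|\hat\mu_n-\mu_0|^2\big]=O(1),\label{q1}\\
E\big[-2Y(\hat\theta_n)\big]\sim E\big[\II[(\hat\theta_n-\theta_0)^{\otimes2}]\big]\sim p_\theta c_\beta\frac{\log v(T_n)}{v(T_n)}.\label{q2}
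\end{gather}
\end{Prop}

\subsection{Main result}

We first estimate the genuine loss on the whole parameter space.

\begin{Prop}\label{loss}
Under Assumptions \ref{A1}--\ref{A4}, for every $\eta\in(0,1)$ there is $C_\eta$ such that, for all large $n$ and all $\alpha\in\bar\Theta$,
\[
\big|\KK_n(\alpha)+v(T_n)Y(\theta)\big|\le\eta\,v(T_n)|Y(\theta)|+C_\eta\big(1+n|\sigma-\sigma_0|^2+T_n|\mu-\mu_0|^2\big).
\]
\end{Prop}

\begin{Thm}\label{main}
Under Assumptions \ref{A1}--\ref{A5},
\[
\lim_{n\to\infty}\frac{\bias}{\log v(T_n)}=\lim_{n\to\infty}\frac{E[\KK_n(\hat\alpha_n)]}{\log v(T_n)}=\frac{p_\theta}2\,c_\beta .
\]
\end{Thm}

The next theorem shows that the logarithm is not caused by the threshold or by the choice of estimator. Let $E_\theta$ denote expectation under $(\theta,\sigma_0,\mu_0)$, and let $\KK_n^\theta(\theta')$ be the loss of $(\theta',\sigma_0,\mu_0)$ when $(\theta,\sigma_0,\mu_0)$ is true.

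\begin{Thm}\label{lower}
Suppose that Assumptions \ref{A1}--\ref{A5} hold, and that Assumption \ref{A4} holds at $(\theta,\sigma_0,\mu_0)$ for every $\theta$ in a neighborhood $U$ of $\theta_0$. Let $\tilde\theta_n$ be any $\bar\Theta_\theta$-valued estimators, which may use the whole path $(X_t)_{t\le T_n}$ and the values $\sigma_0,\mu_0$. Then
\[
\liminf_{n\to\infty}\ \sup_{\theta\in U}\frac{E_\theta[\KK_n^\theta(\tilde\theta_n)]}{\log v(T_n)}\ge\frac{p_\theta}2\,c_\beta .
\]
\end{Thm}

The penalty can be estimated without knowing $\beta$ or $v$. Fix a smooth function $\omega\not\equiv0$ with $0\le\omega\le1_K$, and put
\[
\hat A_n=h_n\sum_{k=1}^n\omega(X_{t_{k-1}}),\qquad\hat\beta_n=\frac{\log(1+\hat A_n)}{\log(1+T_n)},\qquad\pen=c_{\hat\beta_n}\log(1+\hat A_n).
\]
We modify the criterion of \cite{Ue} to
\[
\mathrm{PIC}^*=-2\HH_n(\hat\alpha_n)+2\dim\Theta+p_\theta\,\pen .
\]

\begin{Cor}\label{crit}
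Under Assumptions \ref{A1}--\ref{A5}, $E|p_\theta\,\pen-2\bias|=o(\bias)$. Suppose that two models $\mathcal M$ and $\mathcal M_\star$ satisfy these assumptions with the same true coefficients and the same $K$, and that $\mathcal M$ has more drift parameters. Then
\[
\lim_{n\to\infty}P\big(\mathrm{PIC}^*_{\mathcal M_\star}<\mathrm{PIC}^*_{\mathcal M}\big)=1 .
\]
\end{Cor}

In the ergodic case, by contrast, the redundant model is selected with a positive limiting probability \cite[Theorem 2.16]{Ue}.

\begin{Rem}
By Propositions \ref{qmle} and \ref{loss}, $\KK_n(\hat\alpha_n)$ is bounded in probability. Its mean diverges because of samples which spend unusually little time in $K$. The proof shows that the dyadic ranges of $A_{T_n}$ between $1$ and $v(T_n)$ contribute about equally.
\end{Rem}

\begin{Rem}
We identify only the leading term of $\bias$, so $\mathrm{PIC}^*$ removes the bias up to $o(\log v(T_n))$ and not up to $o(1)$. We do not treat $\beta=1$, drift parameters acting on unbounded regions, or transient processes such as the one simulated in \cite{Ue}.
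\end{Rem}

\section{Examples}\label{Ex}

Consider a process which moves as a symmetric L\'evy process outside $K$.

\begin{Prop}\label{levy}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $f_0$ is even, and that outside $K$ we have $a_0=0$ and $S_0=\Sigma$, a constant matrix. In each case of Table \ref{tab}, Assumption \ref{A4} holds for every $\theta$, and $v(T)$ is asymptotic to a positive multiple of the function listed.
\end{Prop}

\begin{table}[ht]
\centering
\begin{tabular}{clcc}\hline
$d$&jump density&$v(T)$&penalty per drift parameter\\\hline
1&finite variance&$\sqrt T$&$\pi^{-1}\log T$\\
2&finite variance&$\log T$&$\log\log T$\\
1&$f_0(z)\sim C|z|^{-1-\gamma}$, $1<\gamma<2$&$T^{1-1/\gamma}$&$\pi^{-1}\sin(\pi/\gamma)\log T$\\
1&$f_0(z)\sim C|z|^{-2}$&$\log T$&$\log\log T$\\\hline
\end{tabular}
\medskip
\caption{The leading term of $2\bias/p_\theta$ given by Theorem \ref{main}}\label{tab}
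\end{table}

For instance, let $d\le2$, let $b=\sigma I_d$, and let $a(x,\theta)=\sum_i\theta_ia^{(i)}(x)$ with linearly independent $a^{(i)}\in C_c^\infty$. Let the jumps be centered Gaussian, or centered Laplace if $d=1$, with unknown scale and intensity. If the scales and the intensity are bounded away from zero, then all our results apply under Assumption \ref{A3}. The penalty does not depend on the coefficients. It has Schwarz's order on the line and the order of Hannan and Quinn \cite{HQ} in the plane.

\section{Appendix}\label{App}

We write $h=h_n$, $T=T_n$, $v=v(T)$ and $B=1+A_T$, and we take $n$ large. A subscript on $P$ or $E$ indicates the initial point or law. Note that $v\to\infty$, $v\le T$ and $Th\to0$.

\subsection{Estimates for occupation times}

We use a regeneration at jump times, an idea found in \cite{LR}. Let $\nu$ be the uniform law on $K$, and put $\iota=\frac12|K|\min_{x,y\in K}f_0(y-x)>0$. By independent randomization, mark each jump of size $z$ which starts and ends in $K$ with probability $\iota/(|K|f_0(z))\le1/2$. Let $R_1<R_2<\cdots$ be the times of the marked jumps, and let $R_0=0$.

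The point process $(R_j,X_{R_j})_{j\ge1}$ has compensator $\iota\,dA_t\,\nu(dy)$. Hence, on $\{R_j<\infty\}$, the process after $R_j$ has law $P_\nu$ and is independent of $\FF_{R_j-}$. Under Assumption \ref{A4}, the $A_{R_j}$ form a Poisson process of rate $\iota$, and the invariant measure is given by the cycle formula
\begin{equation}\label{cycle}
\Pi(g)=\iota E_\nu\int_0^{R_1}g(X_t)dt .
\end{equation}
Moreover,
\begin{equation}\label{lap}
\iota\int_0^\infty e^{-st}dv(t)=\sum_{j\ge1}E[e^{-sR_j}]=\frac{E[e^{-sR_1}]}{1-E_\nu[e^{-sR_1}]}.
\end{equation}
Put $\bar F(t)=P_\nu(R_1>t)$ and $m(t)=E_\nu[R_1\wedge t]/t$. Then $m\le1$ and $m(t/2)\le2m(t)$. Karamata's theorems \cite[Theorem 1.7.1, Corollary 8.1.7, Proposition 1.5.8]{BGT} and the identity $\Gamma(1+\beta)\Gamma(1-\beta)=1/c_\beta$ give
\begin{equation}\label{tail}
\bar F(t)\sim\frac{c_\beta}{\iota v(t)},\qquad m(t)\sim\frac{\bar F(t)}{1-\beta}.
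\end{equation}

\begin{Lem}\label{occ}
The following hold uniformly in $x\in K$.
\begin{enumerate}
\item $P_x(R_1>t)\le C\bar F(t)$ for $t>0$.
\item $P_x(A_t\le u)\le Cu\,m(t)$ and $c\le(1+v(t))m(t)\le C$ for $t>0$ and $u\ge1$.
\item For each $\eta\in(0,1/2)$, $P_x(A_t\le u)\sim c_\beta u/v(t)$ as $t\to\infty$, uniformly in $v(t)^\eta\le u\le v(t)^{1-\eta}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Let $\varphi_s$ be the density of $N(0,sI_d)$. By Aronson's estimates \cite{Ar} and the Chapman--Kolmogorov equation, there is $C_1\ge1$ such that the transition density of the diffusion without jumps satisfies
\[
C_1^{-1}e^{-C_1t}\varphi_{t/C_1}(y-x)\le p_t(x,y)\le C_1e^{C_1t}\varphi_{C_1t}(y-x)\qquad(t>0).
\]
We condition on the jumps and convolve these bounds, as in \cite[Theorem 2.11]{Ue}. With $t_*=2C_1^2$, this gives
\begin{align*}
P_x(X_1\in dy)&\le C\sum_{k\ge0}\frac{C_1^k}{k!}(\varphi_{C_1}*f_0^{*k})(y-x)dy,\\
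P_{x'}(X_{t_*}\in dy,\ R_1>t_*)&\ge c\sum_{k\ge0}\frac1{k!}\Big(\frac{t_*}{2C_1}\Big)^k(\varphi_{2C_1}*f_0^{*k})(y-x')dy .
\end{align*}
The second line uses that each jump is unmarked with probability at least $1/2$. For $x,x'\in K$ we have $\varphi_{C_1}(\cdot-x)\le C\varphi_{2C_1}(\cdot-x')$, so the first measure is at most $C$ times the second. Thus, for $t\ge1$,
\[
P_x(R_1>t)\le E_x[P_{X_1}(R_1>t-1)]\le C\bar F(t-1+t_*)\le C\bar F(t).
\]
For $t<1$ it suffices to note that $\bar F(t)\ge e^{-\iota}$.

(2) Let $\tau_u=\inf\{t:A_t>u\}$, so that $\{A_t\le u\}=\{\tau_u\ge t\}$. We have
\[
\tau_u\wedge t\le\sum_{j\ge0}1_{\{A_{R_j}\le u\}}\big((R_{j+1}-R_j)\wedge t\big).
\]
By (1) and regeneration, the right side has mean at most $(C+\iota u)\,t\,m(t)$. Markov's inequality gives the first claim. When $m(t)$ is small, the choice $u=1/(2Cm(t))$ gives $v(t)\ge u/2$, and this proves $(1+v(t))m(t)\ge c$. The upper bound follows from \eqref{lap} with $s=1/t$, since $1-e^{-y}\ge(y\wedge1)/2$.

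(3) Put $k_\pm=\lfloor\iota u\pm u^{2/3}\rfloor$. Outside an event of probability $O(e^{-cu^{1/3}})=o(1/v(t))$, we have $A_{R_{k_-}}\le u<A_{R_{k_+}}$, and therefore
\[
\{R_{k_-}>t\}\subset\{A_t\le u\}\subset\{R_{k_+}>t\}.
\]
By \eqref{tail}, it remains to prove that $P_x(R_k>t)\sim k\bar F(t)$ when $k\to\infty$ and $k\bar F(t)\to0$. The lower bound follows from $P_x(R_k>t)\ge1-(1-\bar F(t))^{k-1}$.

For the upper bound, fix $\delta\in(0,1/2)$. Suppose that $R_k>t$ and that none of the first $k$ cycles is longer than $(1-2\delta)t$. Then the first $j$ with $R_j>\delta t$ satisfies $j<k$ and $R_{j+k}-R_j>\delta t$. Since $P_x(R_k>s)\le E_x[R_k\wedge s]/s\le Ck\,m(s)$, we obtain
\[
P_x(R_k>t)\le(k+C)\bar F((1-2\delta)t)+(Ck\,m(\delta t))^2 .
\]
Now use \eqref{tail} and let $\delta\to0$.
\end{proof}

Next we show that additive functionals keep their usual size on the rare event $\{A_t\le u\}$.

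\begin{Lem}\label{half}
Let $V_t=\int_0^tg_1(X_s)^\top dw_s+\int_0^tg_2(X_s)ds$, where $|g_1|,|g_2|\le1_K$ and $\Pi(g_2)=0$. Then $|E[V_t]|\le C$. For $q\ge2$, $u\ge1$ and $t>0$,
\begin{gather}
\sup_{x\in\R^d}E_x\Big[\sup_{s\le\tau_u}|V_s|^q\Big]\le C_qu^{q/2},\label{max}\\
\sup_{x\in K}E_x\big[|V_t|^q;A_t\le u\big]\le C_qu^{q/2}\min\{1,u\,m(t)\}.\label{cond}
\end{gather}
\end{Lem}

\begin{proof}
The integrals $\xi_j=\int_{R_j}^{R_{j+1}}g_2(X_s)ds$, $j\ge1$, are i.i.d.\ and centered, and $|\xi_j|\le A_{R_{j+1}}-A_{R_j}$. The sum $\sum_{j\ge1}1_{\{R_j\le t\}}\xi_j$ has mean zero. It differs from $\int_0^tg_2(X_s)ds$ by the integrals from $0$ to $R_1$ and from $t$ to the next marked jump. Each of these has $L^1$-norm at most $1/\iota$, so $|E[V_t]|\le2/\iota$.

For the stochastic integral, \eqref{max} is Burkholder's inequality. For the other integral, take $k=\lceil2\iota u\rceil$. On $\{A_{R_k}>u\}$, its supremum up to $\tau_u$ is at most
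\[
\max_{j<k}|\xi_1+\dots+\xi_j|+2\max_{0\le j<k}(A_{R_{j+1}}-A_{R_j}),
\]
which has $L^q$-norm $O(\sqrt u)$. The complementary event has probability $O(e^{-cu})$, and there the supremum is at most $u$. This proves \eqref{max}, and hence the first bound in \eqref{cond}.

For the second bound, let $r\ge1$ and suppose that $|V_t|>2r\sqrt u$ and $A_t\le u$. Then $V$ moves by more than $r\sqrt u$ on one half of $[0,t]$.

If $|V_{t/2}|>r\sqrt u$, then $\varsigma=\inf\{s:|V_s|>r\sqrt u\}$ satisfies $\varsigma\le\tau_u\wedge(t/2)$. By \eqref{max}, this has probability $O(r^{-q-1})$. Since $V$ moves only while $X$ is in the closed set $K$, right continuity gives $X_\varsigma\in K$. In addition we need $A_{\varsigma+t/2}-A_\varsigma\le u$, and we apply the strong Markov property at $\varsigma$.

If $|V_t-V_{t/2}|>r\sqrt u$, we use $A_{t/2}\le u$, the Markov property at $t/2$, and \eqref{max}. The two cases together give
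\begin{equation}\label{halving}
P_x\big(|V_t|>2r\sqrt u,\ A_t\le u\big)\le Cr^{-q-1}\sup_{y\in K}P_y(A_{t/2}\le u)\le Cr^{-q-1}u\,m(t).
\end{equation}
Integration in $r$ and Lemma \ref{occ}(2) complete the proof.
\end{proof}

Let $\zeta=1+|V_T|/\sqrt B$. For all $q>0$ and $u\ge1$,
\begin{equation}\label{shell}
E[\zeta^q;u\le B<2u]\le C_q\min\{u/v,\ (v/u)^{1/2}\}.
\end{equation}
The first bound follows from \eqref{cond} and Lemma \ref{occ}(2). The second follows from \eqref{cond}, the Cauchy--Schwarz inequality and $P(B\ge u)\le(1+v)/u$. Summing over $u=2^j$, we get
\begin{equation}\label{sums}
E[\zeta^q]\le C,\qquad E[\zeta^qB^{-1}]\le C\frac{\log v}v,\qquad E[\zeta^qB^{-3/2}]\le\frac Cv .
\end{equation}
The next lemma provides the exact constant.

\begin{Lem}\label{key}
Let $M_t=\int_0^tg(X_s)^\top dw_s$, where $g$ is bounded and vanishes outside $K$. Then
\[
\frac v{\log v}E[B^{-1}]\to c_\beta,\qquad\frac v{\log v}E[M_T^2B^{-2}]\to c_\beta\Pi(|g|^2).
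\]
\end{Lem}

\begin{proof}
Fix $\eta\in(0,1/4)$. For $u\in[v^\eta,v^{1-\eta}]$ put
\[
H_u=\{u<A_T\le(1+\eta)u\},\qquad H_u'=H_u\cap\{\tau_u\le\eta T\},\qquad\varrho=c_\beta\eta u/v .
\]
Below, the $o$-terms are uniform in $u$, and the $O$-constants do not depend on $\eta$.

By Lemma \ref{occ}, $P(H_u)\sim\varrho$ and $P(\tau_u>\eta T)\to0$. Since $X_{\tau_u}\in K$, we may apply Lemma \ref{occ}(3) after $\tau_u$, with the level $\eta u$ and the time $T-\tau_u$. On $\{\tau_u\le\eta T\}$ this gives
\begin{equation}\label{flat}
(1-o(1))\varrho\le P(H_u'\mid\FF_{\tau_u})\le(1+2\eta+o(1))\varrho .
\end{equation}
In particular $P(H_u\setminus H_u')=o(\varrho)$. The Cauchy--Schwarz inequality and \eqref{cond} with $q=4$ then yield $E[M_T^2;H_u\setminus H_u']=o(u\varrho)$.

By It\^o's isometry and \eqref{max}, we have $E[M_{\tau_u}^2]=\Pi(|g|^2)u+O(\sqrt u)$ and $E[M_{\tau_u}^2;\tau_u>\eta T]=o(u)$. Hence \eqref{flat} implies
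\[
E[M_{\tau_u}^2;H_u']=\big(\Pi(|g|^2)+O(\eta)+o(1)\big)u\varrho .
\]
The strong Markov property and \eqref{cond} give
\[
E[(M_T-M_{\tau_u})^2;H_u']\le C(\eta u)^2/v\le C\eta u\varrho .
\]
We combine these estimates by Minkowski's inequality. Since $B=(1+O(\eta))u$ on $H_u$,
\begin{align*}
E[M_T^2B^{-2};H_u]&=\big(\Pi(|g|^2)+O(\sqrt\eta)+o(1)\big)c_\beta\eta/v,\\
E[B^{-1};H_u]&=\big(1+O(\eta)+o(1)\big)c_\beta\eta/v .
\end{align*}
Sum over $u=v^\eta(1+\eta)^j\le v^{1-\eta}$, $j\ge0$. The number of terms is $(1+O(\eta)+o(1))\eta^{-1}\log v$. By \eqref{shell}, the remaining values of $A_T$ contribute at most $C(1+\eta\log v)/v$. Letting $n\to\infty$ and then $\eta\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{qmle}}

The log-likelihood ratio for $\theta$ under continuous observation is
\[
\ell_T(\theta)=\int_0^T\ee(X_t,\theta)^\top dw_t-\frac12\int_0^T|\ee(X_t,\theta)|^2dt .
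\]

\begin{Lem}\label{disc}
For every $q\ge2$, the variables
\begin{gather*}
\sqrt n|\hat\sigma_n-\sigma_0|,\qquad\sup_\sigma\HH_{1,n}(\theta_0,\sigma)-\HH_{1,n}(\theta_0,\sigma_0),\\
\sqrt T|\hat\mu_n-\mu_0|,\qquad\sup_\mu\HH_{2,n}(\mu)-\HH_{2,n}(\mu_0)
\end{gather*}
are bounded in $L^q$, and $r_n=\sup_\theta|\p_\theta\HH_{1,n}(\theta,\hat\sigma_n)-\p_\theta\ell_T(\theta)|$ satisfies $\|r_n\|_q=O(h^\epsilon)$.
\end{Lem}

\begin{proof}
Consider one step from a point $x$. All bounds below are uniform in $x$. Let $J$ be the number of jumps in $(0,h]$, let $\Delta=X_h-x$, and let $\Delta^c$ be the increment of $dX^c=a_0(X)dt+b_0(X)dw$.

Conditionally on the jumps, $\Delta^c$ has mean $O(h)$ and $q$-th moment $O(h^{q/2})$. Hence $\{|\Delta^c|>h^\rho\}$ has probability $O(h^q)$ for every $q$. Since $f_0$ is locally bounded and $P(J\ge2)=O(h^2)$, it follows that
\begin{equation}\label{miss}
P(J\ge1,\ \Delta\in L_n)=O(h^{1+\rho}).
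\end{equation}
We use Rosenthal's inequality in the following form. If adapted variables $\xi_k$ have conditional means bounded by $s_1$, and conditional absolute moments of orders $2$ and $q$ bounded by $s_2$ and $s_q$, then
\[
\Big\|\sum_{k=1}^n\xi_k\Big\|_q\le C\big(ns_1+(ns_2)^{1/2}+(ns_q)^{1/q}\big).
\]
Each estimate below also holds after one more differentiation in the parameters. Sobolev's inequality therefore allows us to take the supremum over the parameters inside the norm.

\emph{Diffusion parameter.} Put $y(x,\sigma)=-\frac12(\log\det S+\mathrm{tr}(S^{-1}S_0))(x,\sigma)$. The summands of $\p_\sigma(\HH_{1,n}-\sum_ky(X_{t_{k-1}},\sigma))$ have $s_1=O(h+h^{3\rho})=O(h)$, by It\^o's formula on $\{J=0\}$ and by \eqref{miss}. They have $s_q=O(1+h^{1-q/4})$, because $|\Delta|^2/h\le h^{-1/4}$ on $L_n$. So their sum is $O(\sqrt n)$ in $L^q$. By ellipticity, $y(x,\sigma)-y(x,\sigma_0)\le-c|S(x,\sigma)-S_0(x)|^2$. Thus, for all $\theta$ and $\sigma$,
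\[
\HH_{1,n}(\theta,\sigma)-\HH_{1,n}(\theta,\sigma_0)\le-c\chi_nn|\sigma-\sigma_0|^2+\Xi_n\sqrt n|\sigma-\sigma_0|,
\]
where $\Xi_n$ is bounded in every $L^q$. Both claims about $\sigma$ follow.

\emph{Jump parameter.} The summands of $\p_\mu(\HH_{2,n}-TY^J)$ are $g(\Delta)1_{L_n^c}(\Delta)-h\int gf_0\,dz$ with $g=\p_\mu\log f_\mu$. Assumption \ref{A2} and \eqref{miss} give $s_1=O(h^{1+\rho})$ and $s_q=O(h)$. Their sum is $O(Th^\rho+\sqrt T)=O(\sqrt T)$ in $L^q$, and we conclude in the same way from Assumption \ref{A5}.

\emph{Drift parameter.} The components of the summands of $\p_\theta\HH_{1,n}(\theta,\sigma_0)-\p_\theta\ell_T(\theta)$ have the form
\begin{align*}
&g(x)^\top(\Delta1_{L_n}(\Delta)-\Delta^c)-h\tilde g(x)1_{L_n^c}(\Delta)\\
&\qquad+\int_0^h(g(x)-g(X_t))^\top dX_t^c+\int_0^h(\tilde g(x)-\tilde g(X_t))dt
\end{align*}
with $g,\tilde g\in C_b^2$. By \eqref{miss} and $E[\Delta^c;J\ge1]=O(h^2)$, the first term has mean $O(h^{1+2\rho})$ and $q$-th moment $O(h^{1+q\rho})$. By Dynkin's formula and Burkholder's inequality, the other terms have mean $O(h^2)$ and $q$-th moment $O(h^{1+q/2})$. The sum is therefore $O(Th^{2\rho}+\sqrt Th^\rho)=O(h^\epsilon)$ in $L^q$.

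The same decomposition shows that $\sup|\p_\sigma\p_\theta\HH_{1,n}|$ is $O(T)$ in every $L^q$. Replacing $\sigma_0$ by $\hat\sigma_n$ thus costs $O(T/\sqrt n)=O(\sqrt{Th})=O(h^\epsilon)$.
\end{proof}

Now put $G(\theta)=\HH_{1,n}(\theta,\hat\sigma_n)-\HH_{1,n}(\theta_0,\hat\sigma_n)$ and $D(\theta)=\ell_T(\theta)-A_TY(\theta)$. Up to a constant factor, the components of the first three derivatives of $D$ are functionals as in Lemma \ref{half}. By Sobolev's inequality, \eqref{shell} and \eqref{sums} therefore hold for
\[
\zeta=1+B^{-1/2}\sup_\theta\big(|\p_\theta D|+|\p_\theta^2D|\big).
\]
Since $|\p_\theta G-B\p_\theta Y-\p_\theta D|\le C+r_n$, we have
\begin{equation}\label{Gbound}
G(\theta)\le-cB|\theta-\theta_0|^2+(C\zeta\sqrt B+r_n)|\theta-\theta_0| .
\end{equation}
Hence $G(\hat\theta_n)\le C(\zeta^2+r_n)$. Together with Lemma \ref{disc}, this proves \eqref{q1}.

Put $\delta=\hat\theta_n-\theta_0$ and $M_T=\p_\theta D(\theta_0)=\int_0^T\p_\theta\ee(X_t,\theta_0)^\top dw_t$. The event $\{r_n>1\}$ has probability $O(T^{-q})$ for every $q$, so it contributes $o(1/v)$ to the expectations below. On $\{r_n\le1\}$, \eqref{Gbound} gives $|\delta|\le C\zeta/\sqrt B$. This proves tightness, because $v/B$ is tight by Lemma \ref{occ}(2).

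On the same event we claim that
\[
|\delta-\II^{-1}M_T/B|\le C\zeta^2/B .
\]
If $\hat\theta_n$ is an interior point, this follows from
\[
0=\p_\theta G(\hat\theta_n)=-B\II\delta+M_T+O\big(B|\delta|^2+\zeta\sqrt B|\delta|+1\big).
\]
If it is a boundary point, then $\zeta/\sqrt B\ge c$, and the claim follows from $|\delta|+|M_T|/B\le C\zeta/\sqrt B$.

Consequently both $-2Y(\hat\theta_n)$ and $\II[\delta^{\otimes2}]$ equal $|\II^{-1/2}M_T|^2B^{-2}+O(\zeta^3B^{-3/2})$. The remainder has mean $O(1/v)$ by \eqref{sums}. Lemma \ref{key} applies to each component of $\II^{-1/2}M_T$ with $\Pi(|g|^2)=1$, and \eqref{q2} follows.\qed

\subsection{Proofs of Proposition \ref{loss} and Theorem \ref{main}}

Fix a starting point $x$. Let $Q_0,Q_1,Q_2$ be the laws of $X_h$ under $\alpha_0$, $(\theta_0,\sigma,\mu)$ and $(\theta,\sigma,\mu)$, respectively.

We need the following case of \cite[Theorem 3.1]{RW}. Consider two diffusions with the same starting point and the same bounded Lipschitz drift, whose diffusion matrices $S'$ and $S''$ are bounded, Lipschitz and uniformly elliptic. Then the Kullback--Leibler divergence between their laws at any time $t\le1$ is at most $C(\|S'-S''\|_\infty^2+\|\mathrm{div}(S'-S'')\|_\infty^2)$, where $C$ depends only on $d$ and on these bounds.

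Revealing the jump times, the jump sizes and the positions just before the jumps can only increase the divergence. By the chain rule, the Poisson measure contributes $-hY^J(\mu)\le Ch|\mu-\mu_0|^2$, and each of the $J+1$ diffusion pieces contributes at most $C|\sigma-\sigma_0|^2$. Hence
\begin{equation}\label{nuis}
\KL(Q_0\|Q_1)\le C\big(|\sigma-\sigma_0|^2+h|\mu-\mu_0|^2\big).
\end{equation}

Next we work under $(\theta_0,\sigma,\mu)$. Put $\bar\ee=b^{-1}(\cdot,\sigma)(a(\cdot,\theta)-a_0)$, and let $\mathcal E$ be the stochastic exponential of $\int\bar\ee(X_t)^\top dw_t$. By Girsanov's theorem, $y:=dQ_2/dQ_1=E[\mathcal E_h\mid X_h]$. So $\|y-1\|_q=O(\sqrt h)$ for all $q$, and $E[y^{-2}]\le C$.

It\^o's isometry gives $\|\mathcal E_h-1-\bar\ee(x)^\top w_h\|_2=O(h)$. As in the proof of Lemma \ref{disc},
\[
\|w_h-E[w_h\mid X_h]\|_2^2\le\|w_h-b^{-1}(x,\sigma)\Delta1_{L_n}(\Delta)\|_2^2=O(h^{1+2\rho}).
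\]
Therefore $E[(y-1)^2]=h|\bar\ee(x)|^2+O(\varepsilon_h)$, where $\varepsilon_h=h^{3/2}|\bar\ee(x)|+h^2$. We also have $E|y-1|^3\le\|y-1\|_2\|y-1\|_4^2=O(\varepsilon_h)$ and $E[y^{-1};y<1/2]=O(h^2)$. Taylor's formula now yields
\begin{equation}\label{renyi}
\log E[y^\gamma]=\frac{\gamma(\gamma-1)}2h|\bar\ee(x)|^2+O(\varepsilon_h),\qquad|\gamma|\le1 .
\end{equation}

We have $\KL(Q_0\|Q_2)=\KL(Q_0\|Q_1)-\int\log y\,dQ_0$, and the entropy inequality gives
\[
\gamma\int\log y\,dQ_0\le\KL(Q_0\|Q_1)+\log E[y^\gamma].
\]
Apply this with $\gamma=\pm\eta/2$, and insert \eqref{nuis} and \eqref{renyi}. The term $h^{3/2}|\bar\ee(x)|$ is absorbed by Young's inequality. Moreover, $h\big||\bar\ee|^2-|\ee|^2\big|\le C(h^2+|\sigma-\sigma_0|^2)$. We obtain
\[
\Big|\KL(Q_0\|Q_2)-\frac h2|\ee(x,\theta)|^2\Big|\le\eta\frac h2|\ee(x,\theta)|^2+C_\eta\big(h^2+|\sigma-\sigma_0|^2+h|\mu-\mu_0|^2\big).
\]
The loss $\KK_n(\alpha)$ is the sum over $k$ of $\KL(Q_0\|Q_2)$, integrated against the law of $x=X_{t_{k-1}}$ under $\alpha_0$. By Dynkin's formula and the first claim of Lemma \ref{half},
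\[
\frac h2\sum_{k=1}^nE|\ee(X_{t_{k-1}},\theta)|^2=\frac12E\int_0^T|\ee(X_t,\theta)|^2dt+O(Th)=-vY(\theta)+O(1).
\]
Since $nh^2\to0$, Proposition \ref{loss} follows.

For Theorem \ref{main}, put $\alpha=\hat\alpha_n$, take expectations and use Proposition \ref{qmle}. Then divide by $\log v$, and let $n\to\infty$ and afterwards $\eta\to0$.\qed

\subsection{Proof of Theorem \ref{lower}}

We add an index $\theta$ to quantities computed under $(\theta,\sigma_0,\mu_0)$. The rule for marking jumps does not involve $\theta$. The constants in Lemma \ref{occ}(1)--(2), Lemma \ref{half} and Proposition \ref{loss} do not depend on $\theta$, since their proofs use recurrence but not regular variation.

Let $M_t^\theta=\p_\theta\ell_t(\theta)$. Under $P_\theta$, this is a Wiener stochastic integral whose integrand is bounded and vanishes outside $K$. For bounded functionals $\Phi$ of the marked path up to $t$, we have $\p_\theta E_\theta[\Phi]=E_\theta[\Phi M_t^\theta]$.

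\emph{Dependence on $\theta$.} By Doob's inequality, $E_{\theta,x}[\sup_{s\le R_1}|M_s^\theta|^2]\le C$ for all $x$. Repeat the proof of \eqref{halving} with $\{R_1>t\}$ in place of $\{A_t\le u\}$, and use Lemma \ref{occ}(1). This gives $P_{\theta,\nu}(|M_t^\theta|>2r,\ R_1>t)\le Cr^{-2}\bar F_\theta(t/2)$. Hence
\[
|\p_\theta\bar F_\theta(t)|\le E_{\theta,\nu}[|M_t^\theta|;R_1>t]\le C\bar F_\theta(t/2).
\]
Integrating over $t\le T$, we get $|\p_\theta\log m_\theta(T)|\le C$. By Lemma \ref{occ}(2), $v_\theta(T)/v$ is then bounded above and below uniformly in $\theta$. So the index $\beta$ does not depend on $\theta$, and \eqref{sums} holds uniformly. By \eqref{tail},
\begin{equation}\label{vtheta}
\limsup_{n\to\infty}|\log(v_\theta(T)/v)|\le C|\theta-\theta_0| .
\end{equation}
For $|g|\le1_K$, the derivative of $E_{\theta,\nu}\int_0^{R_1\wedge t}g(X_s)ds$ is bounded by $E_{\theta,\nu}[|M^\theta_{R_1\wedge t}|A_{R_1}]\le C$. Letting $t\to\infty$ and using \eqref{cycle}, we find
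\begin{equation}\label{pitheta}
|\Pi_\theta(g)-\Pi(g)|\le C|\theta-\theta_0| .
\end{equation}

\emph{Reduction to quadratic loss.} We may assume that $U$ is a ball of small radius $\varepsilon$ about $\theta_0$. Put $\theta^*=\tilde\theta_n$ if $|\tilde\theta_n-\theta_0|\le\sqrt\varepsilon$, and $\theta^*=\theta_0$ otherwise. For $\theta\in U$,
\[
\Pi_\theta\big(|\ee(\cdot,\tilde\theta_n)-\ee(\cdot,\theta)|^2\big)\ge(1-C\sqrt\varepsilon)\,\II[(\theta^*-\theta)^{\otimes2}].
\]
In the first case this follows from \eqref{pitheta} and Taylor's formula. In the second case the left side is at least $c\varepsilon$, by \eqref{pitheta} and Assumption \ref{A5}, while the right side is $O(\varepsilon^2)$.

Let $\varpi$ be a smooth prior density supported in $U$ with finite Fisher information. Write $\bar E=\int E_\theta[\,\cdot\,]\varpi(\theta)d\theta$ and $\mathcal R_n=\sup_{\theta\in U}E_\theta[\KK_n^\theta(\tilde\theta_n)]$. Proposition \ref{loss} with $\eta=\varepsilon$ gives
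\begin{equation}\label{bayes}
(\mathcal R_n+C_\varepsilon)\int\frac{\varpi(\theta)}{v_\theta(T)}d\theta\ge\frac{1-C\sqrt\varepsilon}2\,\bar E\big[\II[(\theta^*-\theta)^{\otimes2}]\big].
\end{equation}

\emph{A weighted van Trees inequality.} We follow the proof of the van Trees inequality \cite{GL}, with the data-dependent weight $B^{-1}$. Put $\mathsf s=M_T^\theta+\p_\theta\log\varpi(\theta)$. Integration by parts in $\theta$ gives $\bar E[B^{-1}(\theta^*-\theta)^\top\mathsf s]=p_\theta\bar E[B^{-1}]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{vt}
\bar E\big[\II[(\theta^*-\theta)^{\otimes2}]\big]\ge\frac{p_\theta^2\,(\bar E[B^{-1}])^2}{\bar E\big[B^{-2}\II^{-1}[\mathsf s^{\otimes2}]\big]} .
\end{equation}
The prior term in $\mathsf s$ is negligible, since $E_\theta[B^{-2}]\le C/v$. Apply Lemma \ref{key} at each $\theta$, together with \eqref{vtheta} and \eqref{pitheta}. The uniform bounds \eqref{sums} justify Fatou's lemma in both directions, so
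\begin{align*}
\bar E[B^{-1}]&\ge(1-C\varepsilon-o(1))c_\beta\frac{\log v}v,\\
\bar E\big[B^{-2}\II^{-1}[\mathsf s^{\otimes2}]\big]&\le(1+C\varepsilon+o(1))p_\theta c_\beta\frac{\log v}v .
\end{align*}
Likewise, the integral in \eqref{bayes} is at most $(1+C\varepsilon+o(1))/v$. Now \eqref{bayes} and \eqref{vt} give $\liminf_n\mathcal R_n/\log v\ge(1-C\sqrt\varepsilon)p_\theta c_\beta/2$. Let $\varepsilon\to0$.\qed

\subsection{Proof of Corollary \ref{crit}}

The estimates for the drift in Lemma \ref{disc} show that $\hat A_n-\int_0^T\omega(X_t)dt\to0$ in $L^2$. By \eqref{sums}, the integral equals $\Pi(\omega)A_T+O_p(\sqrt B)$, and $\Pi(\omega)>0$ by \eqref{cycle}. Both $B/v$ and $v/B$ are tight, and $\log v/\log T\to\beta$. Hence $\pen/\log v\to c_\beta$ in probability.

The convergence also holds in $L^1$, because $0\le\pen\le\log v+(1+\hat A_n)/v$ and $E[\hat A_n]=O(v)$. Theorem \ref{main} gives the first claim. For the second, $\HH_n(\alpha_0)$ is the same in both models. By \eqref{q1}, their maximized quasi-likelihoods differ by $O_p(1)$, whereas $\pen\to\infty$ in probability.\qed

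\subsection{Proof of Proposition \ref{levy}}

The hypotheses do not depend on $\theta$, so it suffices to treat $\theta_0$. We may assume that $K$ is centered at the origin. Let $\mathcal L$ be the generator of $X$, and let $\mathcal L^0$ be the generator of the L\'evy process with exponent
\[
\Psi(\xi)=\tfrac12\Sigma[\xi^{\otimes2}]+\int(1-\cos\xi^\top z)f_0(z)dz\ge c|\xi|^2 .
\]
Choose an even smooth function $\phi$ supported in $K$, with $\hat\phi\ge0$ and $\hat\phi(0)=1$. For $s>0$ put
\[
G_s(x)=\frac1{(2\pi)^d}\int\frac{\cos(\xi^\top x)\hat\phi(\xi)}{s+\Psi(\xi)}d\xi,
\]
so that $(s-\mathcal L^0)G_s=\phi$. Near the origin, $\Psi$ is asymptotic to a positive definite quadratic form in the first two cases, to $C|\xi|^\gamma$ in the third, and to $C|\xi|$ in the fourth. Hence $G_{1/T}(0)$ is asymptotic to a positive multiple of the function listed in Table \ref{tab}.

As $s\to0$, dominated convergence shows that
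\[
G_s(0)-G_s(x)\to\mathfrak a(x)=\frac1{(2\pi)^d}\int\frac{(1-\cos\xi^\top x)\hat\phi(\xi)}{\Psi(\xi)}d\xi
\]
locally uniformly, together with two derivatives. Since $\int\hat\phi/\Psi\,d\xi=\infty$, the Riemann--Lebesgue lemma gives $\mathfrak a(x)\to\infty$ as $|x|\to\infty$.

The difference $\mathcal L-\mathcal L^0$ is a differential operator without constant term, and it vanishes outside $K$. So $\phi_s=(s-\mathcal L)G_s$ is supported in $K$ and converges uniformly as $s\to0$. Dynkin's formula at $R_1$ reads
\begin{equation}\label{dyn}
G_s(x)-\nu(G_s)E_x[e^{-sR_1}]=E_x\int_0^{R_1}e^{-st}\phi_s(X_t)dt .
\end{equation}
The right side is bounded uniformly in $x$ and $s\le1$, because $\iota E_x[A_{R_1}]=P_x(R_1<\infty)\le1$. Dividing by $G_s(0)\to\infty$, we get $P_x(R_1<\infty)=1$ for all $x$. Thus there are infinitely many marked jumps, and $A_\infty=\infty$ almost surely.

Integrating \eqref{dyn} against $\nu$ shows that $G_s(0)(1-E_\nu[e^{-sR_1}])$ has a finite limit. To see that the limit is positive, note that \eqref{dyn} also gives
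\[
\liminf_{s\to0}G_s(0)\big(1-E_x[e^{-sR_1}]\big)\ge\mathfrak a(x)-\nu(\mathfrak a)-C\ge1
\]
for all large $|x|$. Under $P_\nu$, with positive probability there is no jump up to time $1$ and $X_1$ lies in this region. The Markov property and Fatou's lemma give positivity. Finally, \eqref{lap} and Karamata's Tauberian theorem yield $v(T)\sim CG_{1/T}(0)$.\qed

\end{document}
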